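\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Online Agnostic Learning is Harder than\\ Online Learning and Agnostic Learning Combined}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

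\begin{abstract}
An agnostic online learner must cope with arbitrary labels and with an arbitrary order of examples. We show that efficient algorithms may be able to cope with each of these, but not with both. Assuming only one-way functions, we construct a class that is efficiently learnable with a polynomial mistake bound, and efficiently agnostically PAC learnable at the optimal rate $T^{-1/2}$, yet has no efficient agnostic online learner. On sequences of arbitrarily large polynomial length, its best expert is right $99\%$ of the time while no polynomial-time learner beats random guessing.

Hence no efficient booster, black-box or otherwise, can derive an agnostic online learner from learners for the other three of the statistical/online and realizable/agnostic settings. We also determine all the combinations of these four settings in which a class can be efficiently learnable. The proof rests on a family of dense sets that has low rank over the reals, and in which each set can be list-decoded from any small number of its elements.
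\end{abstract}

\section{Introduction}

Binary classification is studied in four basic settings. Examples are drawn independently or arrive in an adversarial order, and their labels are realizable by the class or arbitrary. Brukhim, Chen, Hazan and Moran~\cite{BCHM} gave the first boosting algorithm for the most demanding of the four, the agnostic online setting, and showed that one reduction yields boosters in all of them. Each of their boosters starts from a weak learner for its own setting. In particular, the agnostic online booster needs a learner that already handles arbitrary labels and an arbitrary order simultaneously.

This paper asks whether that assumption can be derived from the others. Suppose that a class has an efficient mistake-bound learner and an efficient agnostic PAC learner. Does it have an efficient agnostic online learner?

\paragraph{Why Expect a Reduction?}
If computation is free, the answer is yes: a mistake bound $d$ alone gives regret $\tilde O(\sqrt{dT})$~\cite{BPS}. The proof runs about $T^d$ copies of the realizable learner, one for each guess of the rounds in which it disagrees with the best expert. An agnostic PAC learner looks like the right tool for avoiding this search, since it can fit the noisy past efficiently. When the noise is independent, this plan works (Proposition~\ref{prop:noise}).

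The familiar hard classes are also consistent with a reduction. Parities have an efficient mistake-bound learner, but are believed to be hard with noise even on independent examples. Blum's one-way sequences~\cite{Blum} are efficiently PAC learnable, but are hard online even without noise. In both cases one of the two easier tasks is already intractable.

We show that the answer is nevertheless no. Noise and order together are a source of hardness that is absent from each of them alone.

\subsection{Main Results}

\paragraph{Efficient Learning.}
A \emph{class} is a sequence $\cH=(\cH_n)_{n\ge2}$ of sets of $\pm1$-valued experts on $\{0,1\}^{\poly(n)}$. Experts have descriptions of $\poly(n)$ bits and can be evaluated in polynomial time. A learner is given $n$ and the number of examples $T$. It is \emph{efficient} if it runs in time $\poly(n,T)$ on every input, including the time to evaluate its predictor. It may be randomized and improper.

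As in~\cite{BCHM}, we work with gains. The \emph{excess} of an online learner on a sequence $(x_t,y_t)_{t\le T}$, and that of a statistical learner with output $\hat h$ on a distribution $\cD$, are
\[
\frac1T\Big(\max_{h\in\cH_n}\sum_{t=1}^T h(x_t)y_t-\E\sum_{t=1}^T\hat y_ty_t\Big)
\qquad\text{and}\qquad
\max_{h\in\cH_n}\cor_\cD(h)-\E\,\cor_\cD(\hat h),
\]
where $\cor_\cD(h)=\E_{(x,y)\sim\cD}[h(x)y]$. In the realizable settings the labels agree with some $h\in\cH_n$. In the agnostic settings they are unrestricted.

\begin{definition}[Efficient Learnability]\label{def:eff}
A class is \textbf{efficiently learnable} in one of the four settings if, for some constants $C,\alpha>0$, an efficient learner has excess at most $n^CT^{-\alpha}$ for all $n$, all $T$ and all inputs allowed in that setting.
\end{definition}

\begin{theorem}[Separation]\label{thm:main}
If one-way functions exist, then there is a class $\cH$ with the following properties.
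\begin{enumerate}
\item \textbf{Realizable online.} A deterministic learner, using time $\poly(n)$ per round, makes $O(n)$ mistakes on every realizable sequence.
\item \textbf{Agnostic statistical.} An efficient learner has excess $O(n/\sqrt T)$ on every distribution.
\item \textbf{Agnostic online.} Fix any constants $c,\eta>0$. For infinitely many $n$ there is a distribution over sequences of a length $T$, with $n^c\le T\le\poly(n)$, such that every efficient online learner satisfies
\[
\E\sum_{t=1}^T\hat y_ty_t\le n^{-\omega(1)},
\qquad\text{although}\qquad
\E\max_{h\in\cH_n}\sum_{t=1}^Th(x_t)y_t\ge(1-\eta)T .
\]
\end{enumerate}
\end{theorem}

In part 3 the sequence is fixed before play starts. In expectation, the best expert makes at most $\eta T/2$ mistakes and the learner makes at least $T/2-o(1)$. Thus even a constant-factor approximation of the best expert's loss is out of reach. Some complexity assumption is needed: if $\mathsf P=\mathsf{NP}$, one can sample efficiently from exponential weights over all descriptions~\cite{JVV}.

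\paragraph{Consequences for Boosting.}
A weak agnostic online learner $\cW$ with advantage $\gamma$ and regret $R_\cW$ guarantees expected gain at least $\gamma\max_h\sum_th(x_t)y_t-R_\cW(T)$. The booster of~\cite{BCHM} turns it into a learner with regret about $R_\cW(T)/\gamma$. Our class has strong learners in the other three settings. Averaging the weak guarantee over the distribution of part 3, with $\eta=1/4$, shows that it has no useful weak learner in the fourth.

\begin{corollary}[No Weak Learner]
Let $\cW$ be an efficient weak agnostic online learner for the class of Theorem~\ref{thm:main}, with advantage $\gamma\ge1/\poly(n)$. For every $c$ there are infinitely many $n$ for which $R_\cW(T)/\gamma\ge T/2$ at some $T\ge n^c$.
\end{corollary}

Two kinds of implication among the four settings are standard. An agnostic learner is a realizable learner, and an online learner gives a statistical learner by online-to-batch conversion. There are no others.

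\begin{theorem}[The Four Settings]\label{thm:four}
Assume that one-way functions exist. A subset of the four settings is the set of settings in which some class is efficiently learnable if and only if it is closed under these two kinds of implication.
\end{theorem}

\paragraph{An Abstract Framework for the Separation.}
We start from a one-way sequence. A secret key $u$ defines labels $F_u(0),\dots,F_u(M-1)$, and the $i$-th instance reveals all earlier labels but not its own. Our expert with key $u$ outputs $F_u(i)$ only when $i$ lies in a set $S_u$, which we call its \emph{filter}. We need three things from the filters.
\begin{itemize}
\item \textbf{Low rank.} The indicators of the sets $S_u$ are linear functions of $n$ known features. A statistical learner reads most labels off its latest example, and handles the filter by convex optimization.
\item \textbf{Decodability.} Any $n$ elements of $S_u$ reveal $u$, up to a short list. A realizable online learner collects them from its mistakes.
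\item \textbf{Density.} A typical $S_u$ contains $99\%$ of the indices, and $M$ is an arbitrarily large power of $n$. The unfiltered sequence is then nearly realizable, and it can be generated without any reference to $S_u$.
\end{itemize}
These demands are in tension. The usual Boolean matrices of low rank have large constant submatrices, so that many indices lie together in a large fraction of the sets, and such indices cannot identify $u$. We get around this with a predicate whose real degree is much smaller than the size of any of its certificates. The main work is to make decoding efficient, in time far below $M$, from elements chosen by an adversary who knows $u$.

\subsection{Related Work}

The closest earlier result is Blum's separation of PAC learning from mistake-bound learning~\cite{Blum}. We use his one-way sequences, which are built on the tree of~\cite{GGM}. Bun~\cite{Bun} used them to separate private learning from online learning, and~\cite{BCD,KKVZ} prove further separations involving private and replicable learning. The online hardness of one-way sequences holds already in the realizable case, which for our question has to be easy.

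Hazan and Koren~\cite{HK} showed that an optimization oracle does not make online learning efficient, and~\cite{AHR} study tradeoffs between regret and the number of oracle calls. Oracle-efficient algorithms are known for stochastic or smoothed instances~\cite{BH,VBRS}. Our result involves no oracle and applies to every polynomial-time algorithm. Blanc, Koch, Strassle and Tan~\cite{BKST} prove polynomial gaps between efficient and optimal sample sizes and mistake bounds, within a single setting. We know of no earlier class with the three properties of Theorem~\ref{thm:main} under a standard assumption.

Several ingredients are borrowed. Obtaining low-rank matrices with high communication complexity from low-degree predicates is due to Nisan and Wigderson~\cite{NW}. Our predicate is built from the iterated function of Ambainis~\cite{Amb}; see~\cite{Tal} for minimum certificates under composition. Linearizing polynomial equations in a secret is standard (see e.g.~\cite{AG}), and pruning a subspace one block at a time appears in~\cite{GX}. The use of the absolute loss for agnostic classification follows~\cite{KKMS}.

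\subsection{Organization}

Section~\ref{sec:sep} states the properties of filters and derives Theorem~\ref{thm:main} from them. Section~\ref{sec:filters} constructs the filters, using no cryptographic assumption. Section~\ref{sec:rest} proves Theorem~\ref{thm:four} and treats independent noise. A standard cryptographic lemma is proved in the Appendix.

\section{A Separation via Filters}\label{sec:sep}

We define the class in Subsection~\ref{sec:class} and prove its three properties in Subsection~\ref{sec:proof}.

\subsection{Filtered One-Way Sequences}\label{sec:class}

A family of filters is specified by a public string, its \emph{tag}, which will be part of every instance.

\begin{proposition}[Filters]\label{prop:filters}
For each $n$ there is a set of tags, of length $O(n^2)$ and recognizable in polynomial time, some of which are called \textbf{good}. A tag $\tau$ specifies a key length $\lambda\le n$, an integer $M\ge2$ with $\log M=O(\log^2n)$, and sets $S_{\tau,u}\subseteq\{0,\dots,M-1\}$ for $u\in\{0,1\}^\lambda$. Membership in $S_{\tau,u}$ can be decided from $\tau$ and $u$ in time $\poly(n)$. Moreover:
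\begin{enumerate}
\item[(F1)] There are vectors $\psi_\tau(i)\in\{0,1\}^n$, computable in time $\poly(n)$, such that for every $u$ some $w\in[-1,1]^n$ satisfies $\mathbf 1[i\in S_{\tau,u}]=\ip{w}{\psi_\tau(i)}$ for all $i$.
\item[(F2)] A deterministic $\poly(n)$-time algorithm, given a good $\tau$ and any $n$ distinct elements of $S_{\tau,u}$, outputs a list of keys containing $u$.
\item[(F3)] For all constants $c,\eta>0$ there are an integer $\nu$ and a polynomial-time sampler with the following behavior for $n=\lambda^\nu$ and large $\lambda$. It outputs a tag with key length $\lambda$ and with a value of $M$ that depends only on $\lambda$, where $n^c\le M\le\poly(n)$. The tag is good with probability $1-o(1)$, and $\Prb_\tau[i\notin S_{\tau,u}]\le\eta$ for every $i$ and $u$.
\end{enumerate}
\end{proposition}

\paragraph{One-Way Sequences.}
If one-way functions exist, then so does a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$~\cite{HILL}. Take a binary tree of depth $\lceil\log_2M\rceil$, with leaves numbered from left to right starting at $0$. Assign the string $u$ to the root. If a node has the string $v$, assign the two halves of $G(v)$ to its children. Let $F_u(i)\in\{\pm1\}$ be the first bit of the string at leaf $i$. Let $\sigma_u(i)$ list the strings at the left siblings of the nodes on the path to leaf $i$.

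\begin{lemma}[\cite{Blum,GGM}]\label{lem:ows}
(a) There is a polynomial-time procedure $\Back$, defined on all inputs, such that $\Back(i,\sigma_u(i),i')=(\sigma_u(i'),F_u(i'))$ whenever $i'<i$.

(b) Let $M=M(\lambda)$ be polynomially bounded and computable in time $\poly(\lambda)$. Let $u$ and $i<M$ be independent and uniform. Then $\E[A(1^\lambda,i,\sigma_u(i))F_u(i)]\le\lambda^{-\omega(1)}$ for every randomized polynomial-time $A$ with outputs in $\{\pm1\}$.
\end{lemma}

\paragraph{The Class.}
Instances are strings of length $O(n^2)$, some of which encode triples $(\tau,i,\sigma)$. Each triple has one encoding. Call an instance \emph{genuine} for $(\tau,u)$ if it equals $(\tau,i,\sigma_u(i))$ for some $i<M$, and call $i$ its index. Define
\[
h_{\tau,u}(x)=
\begin{cases}
+1&\text{if $x$ is genuine, with an index $i\in S_{\tau,u}$ such that $F_u(i)=+1$,}\\
-1&\text{otherwise.}
\end{cases}
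\]
The class $\cH_n$ consists of the constant $-1$ and all $h_{\tau,u}$ with $\tau$ good. None of our algorithms needs to decide whether a tag is good.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Realizable Online Learning.}
The learner stores the positive instances it has seen and predicts $+1$ exactly on those. If the target is the constant $-1$, it never errs. If the target is $h_{\tau,u}$, each mistake supplies a new positive instance. All of these carry the tag $\tau$, and their indices are distinct elements of $S_{\tau,u}$. After $n$ mistakes, (F2) yields a list of $\poly(n)$ experts that contains the target. From then on the learner runs the Halving algorithm~\cite{Lit} on this list, and makes $O(\log n)$ further mistakes.

\paragraph{Agnostic Statistical Learning.}
Each triple $(\tau,i,\sigma)$, together with a guess $b\in\{\pm1\}$ for its own label, defines a feature map $\Psi$ from instances to $\{0,1\}^n$. We set $\Psi(\tau,i',\sigma')=\psi_\tau(i')$ if either
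\[
i'<i\ \text{ and }\ \Back(i,\sigma,i')=(\sigma',+1),
\qquad\text{or}\qquad
(i',\sigma')=(i,\sigma)\ \text{ and }\ b=+1 .
\]
On every other instance $\Psi$ is zero. As in~\cite{BCHM}, let $\Pi(g)$ be the random sign whose mean is $g$ clipped to $[-1,1]$.

\begin{algorithm}[H]
\caption{Agnostic Statistical Learner}\label{alg:stat}
\begin{algorithmic}[1]
\STATE Collect the zero map and the maps $\Psi$ defined by the distinct triples among the first $\lfloor T/2\rfloor$ instances, with both guesses $b$.
\STATE For each $\Psi$, run Online Gradient Descent over $w\in[-1,1]^n$ on the remaining examples, with loss $|2\ip{w}{\Psi(x)}-1-y|$. In round $t$ this copy predicts $\Pi(2\ip{w_t}{\Psi(x)}-1)$.
\STATE Combine the copies by Hedge, applied to their expected gains.
\RETURN the combined predictor of a uniformly random round.
\end{algorithmic}
\end{algorithm}

Fix $\cD$ and $h=h_{\tau,u}$. (The constant $-1$ is covered by the zero map.) Let $i^*$ be the largest index of a genuine instance in the first half of the sample. Let $\Psi$ be the map defined by that instance and the guess $F_u(i^*)$. If there is no genuine instance, put $i^*=-1$ and $\Psi=0$.

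With $w$ from (F1), the function $h'(x)=2\ip{w}{\Psi(x)}-1$ takes values in $\{\pm1\}$. It equals $h$ except possibly on genuine instances of index above $i^*$. By exchangeability, a fresh instance is of this kind with probability at most $1/(\lfloor T/2\rfloor+1)\le2/T$. Hence $\E\,\cor_\cD(h')\ge\cor_\cD(h)-4/T$.

Now condition on the first half. For every real $g$ and $y\in\{\pm1\}$,
\[
1-y\,\E[\Pi(g)]\le|g-y|,\qquad\text{with equality if }g\in\{\pm1\}.
\]
The cube has diameter $2\sqrt n$ and the losses have subgradients of norm at most $2\sqrt n$, so Online Gradient Descent has regret $O(n\sqrt T)$~\cite{Hazan}. By the inequality above, the copy that uses $\Psi$ gains at least as much as $h'$, up to $O(n\sqrt T)$. There are at most $\min\{T+1,2^{O(n^2)}\}$ copies. Hedge therefore runs in polynomial time and loses a further $O(n\sqrt T)$~\cite{Hazan}. Each example is independent of the predictor used on it, so taking expectations and dividing by $\lceil T/2\rceil$ gives excess $O(n/\sqrt T)$.

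\paragraph{Agnostic Online Learning.}
Draw $\tau$ from the sampler of (F3), with parameters $c$ and $\eta/4$, and draw $u$ uniformly and independently. Set $T=M$ and present the examples
\begin{equation}\label{eq:hard}
\big((\tau,i,\sigma_u(i)),\,F_u(i)\big),\qquad i=0,1,\dots,M-1,
\end{equation}
in this order. The function $h_{\tau,u}$ is correct whenever $i\in S_{\tau,u}$, so its expected gain is at least $(1-\eta/2)T$. It belongs to $\cH_n$ with probability $1-o(1)$. The best expert therefore has expected gain at least $(1-\eta)T$ for large $n$.

Given an efficient online learner, define an algorithm $A$ as follows. On input $(1^\lambda,i,\sigma_u(i))$, it samples $\tau$ and uses $\Back$ to compute all examples of \eqref{eq:hard} with index below $i$. It runs the learner on them, and outputs the learner's prediction for $(\tau,i,\sigma_u(i))$. Since $\tau$ is independent of $u$, this simulation is exact. Since $n$ and $M$ are polynomial in $\lambda$, it takes polynomial time. By Lemma~\ref{lem:ows}, the learner's expected total gain is
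\[
M\cdot\E\big[A(1^\lambda,i,\sigma_u(i))F_u(i)\big]\le n^{-\omega(1)} .
\]
This proves the theorem. \qed

\section{Filters via Low-Degree Predicates}\label{sec:filters}

This section proves Proposition~\ref{prop:filters}. We use linear algebra over two fields. The rank bound (F1) is over the reals, where linear learning tolerates noise. The decoder works over $\F_2$ and relies on having no noise.

\subsection{The Construction}

\paragraph{Encoding the Key.}
For $\lambda\ge2$, let $q$ be the least prime that is at least $\lambda^2$, so $q\le2\lambda^2$. For $v\in\{0,1\}^t$ with $t\le\lambda$, let $g(v)\in\F_2^{q\times q}$ be the indicator of the graph of the polynomial $\sum_{s=1}^tv_sX^{s-1}$ over $\F_q$. Put $D=\lambda q^2$ and $\Omega=\F_2^D$. Encode a key by the graphs of all its prefixes:
\[
e(u)=\big(g(u_1),\,g(u_1u_2),\,\dots,\,g(u_1\cdots u_\lambda)\big)\in\Omega\setminus\{0\}.
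\]
Lemma~\ref{lem:list} below gives an efficient procedure $\List$ with the following guarantee. For any subspace $Y\subseteq\Omega$ of dimension at most $\lambda$, the list $\List(Y)$ contains every $u$ with $e(u)\in Y$.

\paragraph{Tags.}
A tag consists of integers $\lambda\ge2$, $d\ge1$ and $1\le K\le N\le\lambda$, a prime $\ell\ge N$, the truth table of a predicate $f:\{0,1\}^N\to\{0,1\}$, and tables $A_1,\dots,A_N:\F_\ell\to\Omega$. Write
\[
\Delta=(D+1)^N,\qquad P=\Delta^2+\lambda .
\]
We require that:
\begin{enumerate}
\item[(T1)] $f$ has degree at most $d$ as a real multilinear polynomial;
\item[(T2)] every assignment to fewer than $K$ variables extends to a zero of $f$;
\item[(T3)] $2^N\ell^d\le n$ and $2^NP^K\le n$.
\end{enumerate}
These conditions can be checked in time $\poly(n)$. They imply $\lambda\le ND\le\Delta^2\le n$ and $\ell\le n$, so a tag has $O(n^2)$ bits.

\paragraph{The Sets.}
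Let $M=\ell^K$, so that $\log M=O(\log^2n)$. Through its digits in base $\ell$, identify an index $i<M$ with a polynomial of degree below $K$ over $\F_\ell$. Let $i[j]$ be its value at $j\in[N]$. Any $K$ of these $N$ values determine $i$. For $a=(a_1,\dots,a_N)\in\Omega^N$, define
\[
z_u(a)=\big(\ip{a_1}{e(u)},\dots,\ip{a_N}{e(u)}\big)\in\{0,1\}^N,
\qquad f_u(a)=f(z_u(a)),
\]
with inner products over $\F_2$. Finally, set
\[
a(i)=\big(A_1(i[1]),\dots,A_N(i[N])\big),
\qquad
S_{\tau,u}=\{\,i:\ f_u(a(i))=1\,\}.
\]

\subsection{Decoding from Any $n$ Elements}

The decoder first uses linear algebra to extend the given solutions of $f_u=1$ to a much larger set of solutions. It then walks inside that set.

\paragraph{Closure.}
Lift $a\in\Omega^N$ to
\[
\iota(a)=(1,a_1)\otimes\cdots\otimes(1,a_N)\in\F_2^\Delta .
\]
For a subspace $V\subseteq\F_2^\Delta$, let $W(V)=\{a\in\Omega^N:\iota(a)\in V\}$.

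For every $J\subseteq[N]$, including the empty set, $\prod_{j\in J}\ip{a_j}{e(u)}$ is a linear function of $\iota(a)$. Writing $f$ as a multilinear polynomial over $\F_2$, we see that $1+f_u(a)$ is also a linear function of $\iota(a)$. Consequently,
\begin{equation}\label{eq:closure}
\text{if $V$ is spanned by lifts of solutions of $f_u=1$, then $f_u=1$ on all of $W(V)$.}
\end{equation}

\paragraph{Moves.}
Fix $V$. For $j\in[N]$ and $a\in\Omega^N$, define the subspace
\[
U_j(a)=\big\{v\in\Omega:\ (1,a_1)\otimes\cdots\otimes(0,v)\otimes\cdots\otimes(1,a_N)\in V\big\},
\]
where $(0,v)$ is the $j$-th factor. It does not depend on $a_j$. If $a\in W(V)$, then adding $v$ to $a_j$ keeps the point in $W(V)$ exactly when $v\in U_j(a)$.

For $j\in[N]$ and $t\in[D]$, the \emph{move} $(j,t)$ adds to $a_j$ the $t$-th vector of the reduced echelon basis of $U_j(a)$. It does nothing if $t>\dim U_j(a)$. This move leaves $U_j(a)$ unchanged, so it is its own inverse. In particular, \emph{every move is a bijection of $W(V)$}.

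\begin{algorithm}[H]
\caption{Decoding a Filter from a Set $B$ of $n$ Indices}\label{alg:dec}
\begin{algorithmic}[1]
\STATE Compute $V=\mathrm{span}\{\iota(a(i)):i\in B\}$.
\FOR{each starting point $a=a(i)$ with $i\in B$}
\FOR{each $b$ reached from $a$ by at most $N$ moves, and each $j\in[N]$}
\STATE If $\dim U_j(b)^\perp\le\lambda$, output the keys in $\List(U_j(b)^\perp)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are at most $(ND+1)^N\le\Delta^2\le n$ sequences of at most $N$ moves. Each subspace $U_j(b)$ is found by Gaussian elimination in dimension $\Delta$. Thus Algorithm~\ref{alg:dec} runs in time $\poly(n)$.

Call a tag \emph{good} if, for every $u$ and every $B\subseteq S_{\tau,u}$ of size $n$, the algorithm outputs $u$. Put
\[
\theta=N\Delta^2\,2^{-\lambda}.
\]

\begin{proposition}[Decoding Guarantee]\label{prop:dec}
Fix all parts of a tag except its tables, and suppose that $M\theta\le1/4$. If the table entries are independent and uniform in $\Omega$, then the tag is good with probability at least $1-2^{-P}$.
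\end{proposition}

\begin{proof}
Call a pair $(V,u)$ \emph{consistent} if $f_u=1$ on $W(V)$. For such a pair, let $\cE(V,u)$ be the set of $a\in W(V)$ from which the inner loop of Algorithm~\ref{alg:dec}, run with the subspace $V$, does not output $u$. These sets do not depend on the tables. There are at most $2^{\Delta^2}2^\lambda=2^P$ pairs $(V,u)$.

Call a sequence of indices $i_1,\dots,i_P$ \emph{fresh} if, for each $t$, the set
\[
I_t=\big\{j\in[N]:\ i_t[j]=i_s[j]\text{ for some }s<t\big\}
\]
has fewer than $K$ elements. This notion does not depend on the tables either.

Every set $B$ of $n$ indices contains a fresh sequence. Indeed, suppose that $i_1,\dots,i_{t-1}$ have been chosen, with $t\le P$. An index that cannot serve as $i_t$ is determined by $K$ positions and by one of at most $t-1$ values at each. So there are at most $\binom NK(t-1)^K<2^NP^K\le n$ such indices, and some element of $B$ remains available.

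Suppose that the tag is not good, as witnessed by $u$ and $B$, and let $V$ be the subspace computed in line 1. By \eqref{eq:closure}, the pair $(V,u)$ is consistent. Moreover $a(i)\in\cE(V,u)$ for every $i\in B$. Hence there are a consistent pair and a fresh sequence for which
\begin{equation}\label{eq:bad}
a(i_1),\dots,a(i_P)\in\cE(V,u).
\end{equation}

Now fix a consistent pair and a fresh sequence, and reveal $a(i_1),a(i_2),\dots$ in turn. At step $t$, the coordinates of $a(i_t)$ in $I_t$ are already known. The others are unread entries of distinct tables, so they are independent and uniform. Since $|I_t|<K$, Lemma~\ref{lem:walk} below shows that $a(i_t)\in\cE(V,u)$ with conditional probability at most $\theta$. Thus \eqref{eq:bad} has probability at most $\theta^P$. A union bound over pairs and sequences gives failure probability at most $2^PM^P\theta^P\le2^{-P}$.
\end{proof}

We now supply the two lemmas behind this argument.

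\begin{lemma}\label{lem:walk}
Let $(V,u)$ be consistent and let $I\subseteq[N]$ with $|I|<K$. Fix $a_j$ arbitrarily for $j\in I$, and draw the other coordinates of $a$ independently and uniformly from $\Omega$. Then $\Prb[a\in\cE(V,u)]\le\theta$.
\end{lemma}

\begin{proof}
Let $W'$ be the set of points of $W(V)$ with the prescribed coordinates in $I$. We measure subsets of $W'$ by the distribution of $a$. Call $b\in W'$ \emph{thin} if $\dim U_j(b)^\perp>\lambda$ for some $j\notin I$.

Once all coordinates but the $j$-th are fixed, $U_j$ is determined, and the values of the $j$-th coordinate that give a point of $W(V)$ form a coset of $U_j$ or the empty set. So each $j\notin I$ contributes thin points of measure at most $2^{-\lambda}$, and the thin points have total measure at most $N2^{-\lambda}$.

A fixed sequence of moves in coordinates outside $I$ is a bijection of $W'$, and so preserves measure. There are at most $\Delta^2$ such sequences of length at most $N$, including the empty one. Therefore the points of $W'$ that one of these sequences takes to a thin point have measure at most $N\Delta^22^{-\lambda}=\theta$.

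Let $a\in W'$ be any other point, and suppose that the inner loop started at $a$ does not output $u$. By (T2) there is $z^*$ with $f(z^*)=0$ that agrees with $z_u(a)$ on $I$. Start at $b=a$ and consider each $j\notin I$ in turn. If $z_u(b)_j=z^*_j$, do nothing. Otherwise, note that $b$ is not thin, so the inner loop calls $\List(U_j(b)^\perp)$. As $u$ is not output, Lemma~\ref{lem:list} gives $e(u)\notin U_j(b)^\perp$. Some basis vector $v$ of $U_j(b)$ therefore has $\ip{v}{e(u)}=1$. Apply the corresponding move, which flips the $j$-th bit of $z_u(b)$ and no other.

After at most $N$ moves we reach $b\in W(V)$ with $z_u(b)=z^*$. Then $f_u(b)=0$, contradicting consistency.
\end{proof}

\begin{lemma}\label{lem:list}
There is a deterministic $\poly(\lambda)$-time procedure $\List$ that, given a subspace $Y\subseteq\Omega$ of dimension at most $\lambda$, outputs at most $\lambda$ keys, including every $u$ with $e(u)\in Y$.
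\end{lemma}

\begin{proof}
Let $Y_t$ be the projection of $Y$ to the $t$-th block of $q^2$ coordinates. Begin with the empty string. For $t=1,\dots,\lambda$, extend each retained string by one bit in both ways, and retain the extensions $v$ with $g(v)\in Y_t$. If $e(u)\in Y$, then every prefix of $u$ is retained.

The graphs of two distinct strings of length $t$ share at most $\lambda-1$ points. Among any $\lambda+1$ such graphs, each has a point on none of the others, because $\lambda(\lambda-1)<q$. Their indicators are thus linearly independent. Since $\dim Y_t\le\lambda$, at most $\lambda$ strings are retained at each step.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:filters}}

Property (F2) holds by the definition of a good tag.

\paragraph{Low Rank.}
By (T1), the Fourier expansion of $f$ has the form
\[
f(z)=\sum_{|J|\le d}\hat f(J)\prod_{j\in J}(-1)^{z_j},\qquad|\hat f(J)|\le1 .
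\]
Index the features by pairs $(J,\beta)$ with $|J|\le d$ and $\beta\in\F_\ell^J$. There are at most $2^N\ell^d\le n$ of them, and we pad with zeros. Set
\[
\psi_\tau(i)_{J,\beta}=\mathbf 1\big[i[j]=\beta_j\text{ for all }j\in J\big],
\qquad
w_{J,\beta}=\hat f(J)\prod_{j\in J}(-1)^{\ip{A_j(\beta_j)}{e(u)}} .
\]
Then $\ip{w}{\psi_\tau(i)}=f_u(a(i))$ over the reals, which is (F1).

\paragraph{The Predicate.}
For (F3) we need $K$ to be much larger than $d$. On $\{\pm1\}^4$, Ambainis's function is
\[
\phi(s)=\mathrm{MAJ}(s_1s_2,\,s_2s_3,\,s_3s_4)=\tfrac12\,(s_1s_2+s_2s_3+s_3s_4-s_1s_4).
\]
It has degree $2$ and mean $0$. It remains nonconstant when any two variables are fixed. To see this, note that its monomials form a $4$-cycle. If the two free variables are adjacent on the cycle, their monomial survives. If they are $s_2$ and $s_4$, their coefficients are $(s_1+s_3)/2$ and $(s_3-s_1)/2$, one of which is nonzero. The case of $s_1$ and $s_3$ is similar.

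Let $\phi_0$ be a single variable, and let $\phi_k$ apply $\phi$ to four copies of $\phi_{k-1}$ on disjoint variables. Then $\phi_k$ has $4^k$ variables, degree at most $2^k$ and mean $0$. It remains nonconstant when fewer than $3^k$ variables are fixed. Indeed, at most two of the four copies have $3^{k-1}$ or more fixed variables, and by induction each of the others can take both values.

Let $f$ take $r$ disjoint copies of $\phi_k$, with bits read as signs, and output $0$ exactly when all of them equal $-1$. It satisfies (T1) and (T2) with
\[
N=r4^k,\qquad d=r2^k,\qquad K=3^k,
\]
and it vanishes on a $2^{-r}$ fraction of its inputs.

\paragraph{Density.}
Given $c$ and $\eta$, choose $r\ge1$ with $2^{-r}\le\eta$, and then $k$ with $K/d=(3/2)^k/r>c$. From here on $N$, $d$ and $K$ are constants. Put $\nu=11NK$ and $n=\lambda^\nu$, and let $\ell$ be the largest prime with $2^N\ell^d\le n$.

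By Bertrand's postulate, $\ell=\Theta(n^{1/d})$. So $M=\Theta(n^{K/d})$, which is polynomial in $n$ and at least $n^c$ for large $\lambda$. Since $D\le4\lambda^5$, we have $2^NP^K=O(\lambda^{10NK})$, which is at most $n$ for large $\lambda$. All the requirements on a tag are then met.

The sampler draws the tables uniformly. Since $M\theta=\poly(\lambda)\,2^{-\lambda}$, Proposition~\ref{prop:dec} shows that the tag is good with probability $1-o(1)$. For fixed $i$ and $u$, the point $a(i)$ is uniform in $\Omega^N$ and $e(u)\ne0$. Hence $z_u(a(i))$ is uniform, and $\Prb[i\notin S_{\tau,u}]=2^{-r}\le\eta$. This proves (F3). \qed

\section{The Remaining Settings}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:four}}

Write RS, AS, RO and AO for the realizable statistical, agnostic statistical, realizable online and agnostic online settings. The standard implications are
\[
\mathrm{AO}\Rightarrow\mathrm{RO}\Rightarrow\mathrm{RS},
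\qquad
\mathrm{AO}\Rightarrow\mathrm{AS}\Rightarrow\mathrm{RS}.
\]
Six subsets are closed under them, and we give a class for each. To refute a bound $n^CT^{-\alpha}$ below, we take $c>2C/\alpha$ and $\eta=1/4$.
\begin{itemize}
\item \textbf{All four.} Take a class with one expert.
\item \textbf{RS, AS and RO.} This is Theorem~\ref{thm:main}.
\item \textbf{RS and AS.} Remove the condition $i\in S_{\tau,u}$ from the definition of $h_{\tau,u}$, which leaves essentially Blum's class. Algorithm~\ref{alg:stat} applies with $\psi_\tau$ a fixed unit coordinate vector. The sequence \eqref{eq:hard} is now realizable whenever $\tau$ is good, so RO fails.
\item \textbf{RS and RO.} Keep the filter, but remove $\sigma$ from the instances. The mistake-bound learner is unchanged. Draw $\tau$ and $u$ as for \eqref{eq:hard}, let $\cD$ be uniform on the examples $((\tau,i),F_u(i))$, and take $T=\lfloor\sqrt M\rfloor$. A test index is absent from the sample with probability $1-o(1)$. Since $F_u$ is a pseudorandom function~\cite{GGM}, an efficient learner has expected correlation $o(1)$. The best expert has expected correlation at least $3/4$, so AS fails.
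\item \textbf{RS only.} Take the union of the previous two classes on disjoint domains, extending each expert by $-1$. It inherits the failure of RO and of AS. In the RS setting, a positive example tells us which of the two learners to run. If there is none we output $-1$, which adds $O(1/T)$ to the excess.
\item \textbf{None.} Remove both the filter and $\sigma$. The distribution $\cD$ above is then realizable whenever $\tau$ is good, so RS fails. \qed
\end{itemize}

\subsection{Independent Noise}

The errors of the expert $h_{\tau,u}$ on \eqref{eq:hard} are determined by its key. Independent noise could not have served in their place, for any class.

\begin{proposition}\label{prop:noise}
Let $\cH$ be efficiently learnable in the AS and RO settings. Then there are an efficient online learner and a constant $\beta>0$ with the following guarantee. Fix $x_1,\dots,x_T$ and $h\in\cH_n$, and let each label be $h(x_t)$, flipped independently with a fixed probability $p_t\le1/3$. Then the learner disagrees with $h$ in at most $\poly(n)\,T^{1-\beta}$ rounds in expectation.
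\end{proposition}

\begin{proof}
For an integer $Q\ge1$, let $s=\poly(n,Q)$ be a sample size at which the statistical learner has excess at most $Q^{-2}$. Take the largest $Q$ with $\lfloor T/Q\rfloor\ge s^2Q^2$. If there is none, then $T\le\poly(n)$ and the claim is trivial. Otherwise $Q\ge T^{\Omega(1)}/\poly(n)$. Divide the rounds into $Q$ blocks of length $\lfloor T/Q\rfloor$, leaving fewer than $Q$ rounds over.

Run the realizable learner with horizon $Q$. Throughout a block, predict using copies of its current state. At the end of the block, train the statistical learner on $s$ of the block's examples, drawn uniformly with replacement, to obtain $\hat h$. Then draw one more uniform round $t$ from the block, and feed $(x_t,\hat h(x_t))$ to the realizable learner.

Let $\cD$ pick a uniform round of the block and label it with fresh noise. Our training sample can be coupled with an independent sample from $\cD$, so that the two agree unless a round is repeated. A repetition has probability at most $Q^{-2}$. Also, $\cor_\cD(h)-\cor_\cD(\hat h)\ge\frac23\Prb[\hat h(x)\ne h(x)]$ for every $\hat h$. So each label we feed is wrong with probability at most $3Q^{-2}$.

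With probability at least $1-3/Q$, the run therefore coincides with an ideal run that feeds $h(x_t)$. In the ideal run, the expected fraction of disagreements in a block equals the probability that the realizable learner errs on the example fed from that block. The overall expected fraction of disagreements is thus at most $n^CQ^{-\alpha}+3/Q+Q/T$, with $C$ and $\alpha$ from Definition~\ref{def:eff}. Since $T\ge Q^3$, this has the required form.
\end{proof}

\section{Discussion}

Under one-way functions, the weak learning assumption of online agnostic boosting does not follow from strong learnability in all three other settings. Our class is built for this purpose, and its statistical learner is improper. It would be interesting to find a natural class with the same behavior, or one that also has a polynomial-time empirical risk minimizer. Our lower bound holds for every constant noise rate, and we do not know whether it extends to noise rate $n^{-\delta}$ for a fixed $\delta>0$.

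\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:ows}}

(a) For $i'<i$, the path to $i'$ leaves the path to $i$ by taking a left child, whose string belongs to $\sigma_u(i)$. The entries of $\sigma_u(i')$ above this child are also entries of $\sigma_u(i)$. The remaining entries, and the leaf $i'$, lie in the subtree of this child, and are computed by applying $G$. On malformed inputs $\Back$ returns a fixed value.

(b) Let $m=\lceil\log_2M\rceil$. For $t=0,\dots,m$, define a hybrid experiment. Draw $i$ uniformly. Assign independent uniform strings to the node at depth $t$ on the path to $i$, and to the siblings of the path nodes at depths $1,\dots,t$. Generate the strings below that node using $G$, and form $\sigma$ and $F$ as before.

Hybrid $0$ is the real experiment. In hybrid $m$, the bit $F$ is uniform and independent of $(i,\sigma)$, so the correlation of $A$ with it is zero. Consecutive hybrids differ only in whether one pair of sibling strings is uniform or is the output of $G$ on a uniform seed that is used nowhere else. Placing a challenge string at a uniformly random depth therefore distinguishes $G$ from uniform with advantage $\E[A(1^\lambda,i,\sigma_u(i))F_u(i)]/(2m)$. This advantage is negligible, which proves the claim. \qed

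\end{document}
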